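# Integrated Cumulative Error (ICE) distance for nested mixture model selection: A sharp iterated-logarithm rate and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vandekerkhove, Padbidri and McDowell proved that the ICE statistic, computed from quasi-maximum likelihood estimators (QMLEs), converges at the rate $n^{-1/2}$ when the true distribution is fixed and the competing mixture models are regular and non-nested. We consider nested collections of univariate mixtures, with weights that may vanish and component parameters in compact sets. Our conditions hold for any combination of Normal, Gumbel and centered Laplace components. For a model containing the true density, we bound the ICE statistic and the Hellinger error of the QMLE by $\sqrt{\log\log n/n}$, uniformly over the model and with sub-Gaussian deviations. The usual bound for location-scale mixtures is $\sqrt{\log n/n}$. For Normal mixtures with at least two components and unknown means, our rate is the exact worst-case order when the largest admissible variance is at least twice the smallest. Below that threshold, the rate $n^{-1/2}$ holds uniformly. Finally, a capped penalty restores the uniform rate $n^{-1/2}$ of the ICE statistic on all correct models. With this penalty, the original rate and consistency theorem extends to nested collections, provided the QMLEs of the misspecified models are root-$n$ consistent.

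**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 62H30.

**Keywords and phrases:** Gumbel, Hellinger distance, mixture, model selection, nested models, quasi-maximum likelihood, uniform rate.

**Contents**

1. Introduction
2. Problem and methodology
3. Assumptions and asymptotic results
4. Application to Normal mixtures
5. Summary and conclusions

Appendix A; Appendix B: Supplementary materials; References

## 1. Introduction

When mixtures are fitted to a univariate dataset, several component families and several numbers of components are usually tried. Vandekerkhove, Padbidri and McDowell [1] proposed to rank such candidates by an integrated gap between the QMLE-fitted cumulative distribution function (cdf) and the empirical cdf. Their main result, Theorem 2 of [1], states that this ICE statistic is root-$n$ consistent and that its minimizer selects the right model. It requires the regularity conditions of White [2] for every candidate. It also requires that no candidate be obtained from another by setting weights to zero. This excludes the comparison of two-component and three-component Normal mixtures with free weights.

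The obstacle is the behavior of the likelihood when weights vanish or components merge. For location-scale mixtures, the best published bound that we know on the Hellinger error of the maximum likelihood estimator is $\sqrt{\log n/n}$, see Ho and Nguyen [3] and Manole and Ho [4]. The logarithm disappears in Gassiat and van Handel [5] and in Le et al. [6]. These works fix the true density and use strong identifiability and integrability conditions which fail for general Normal location-scale mixtures. Uniform parametric rates for the cdf or the density are known for other estimators, see Heinrich and Kahn [7], Doss et al. [8] and Nguyen et al. [9]. The preprint [10], which studies Wasserstein rates for Normal mixtures, leaves open the uniform performance of maximum likelihood near vanishing weights. We settle the univariate density version of that question.

Our aim is to determine what becomes of the theorem of [1] for nested collections. On correct models, we show that the ICE statistic loses at most a factor $\sqrt{\log\log n}$, that this loss does occur, and that a modified fit removes it.

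Several ingredients come from earlier work. An iterated logarithm is known for the homogeneity likelihood ratio with an unbounded mean, see Hartigan [11] and Liu and Shao [12]. The variance ratio 2 is known as the point where the Fisher information of a weight becomes infinite, see Chen and Li [13]. The use of a local envelope to reduce the logarithm attached to a Vapnik–Chervonenkis (VC) class follows Giné and Koltchinskii [14]. Norm comparisons in analytic families go back to Bautin, see Roytwarf and Yomdin [15], and for exponential sums see Borwein and Erdélyi [16]. Resolution of singularities was brought to statistics by Watanabe [17], and Noetherian arguments to mixtures by Belkin and Sinha [18]. Our lower bound uses the second moment method, see Ingster and Suslina [19]. The main new steps are a sup-norm inequality for square roots of mixtures (Lemma 3), and the proof that the QMLE gives up a true component in order to fit noise in the tail.

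Section 2 describes the procedures and Section 3 states the general results. Section 4 gives the dependence on the number of components and the lower bounds for Normal mixtures. Proofs are in Appendix A. Appendix B states the quoted results and checks the assumptions for the families used in [1].

## 2. Problem and methodology

We observe an iid sample $X_1,\dots,X_n$, $n\ge16$, with density $f_0$, cdf $F_0$ and empirical cdf $\bar F_0$. The competing models are
$$
\mathcal M_j:=\Big\{\sum_{k=1}^{K_j}\pi_kh_{j,k}(\cdot,\theta_k):\ (\pi,\theta_1,\dots,\theta_{K_j})\in\Theta_j\Big\},\qquad j=1,\dots,J .
$$
Here $\Theta_j$ is a compact subset of the product of the *closed* simplex and of compact Euclidean sets $\Phi_{j,k}$. The models may overlap in any way. They are listed in order of preference, for instance by increasing dimension. As in [1], we distinguish two situations, but we do not ask the correct model to be unique.

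**Assumption (S1).** No model contains $f_0$.

**Assumption (S2).** Some model contains $f_0$. The first such model has label $j_0$.

The cdfs of densities $f,g$ are denoted by $F,G$. We write
$$
H(f,g):=\|\sqrt f-\sqrt g\|_2,\qquad L_n:=\log\log n\ge1 .
$$

**The ICE statistic.** Let $\hat f_j$ be the QMLE, that is, a measurable global maximizer of the likelihood over $\mathcal M_j$. Given the data, draw $n$ points from each $\hat f_l$, and let $\bar F_l$ be their empirical cdf. Let $f_{j,*}$ be the Kullback–Leibler projection of $f_0$ on $\mathcal M_j$, when it is well defined. The statistic of [1] and its target are
$$
\widehat{ICE}_j:=\frac1{J+1}\sum_{l=0}^J\int|\hat F_j-\bar F_0|\,d\bar F_l,\qquad
ICE_j:=\frac1{J+1}\sum_{l=0}^J\int|F_{j,*}-F_0|\,dF_{l,*},\tag{1}
$$
with $F_{0,*}=F_0$. We omit the factor $1/2$ which appears in the target, but not in the statistic, in [1]. If $f_0\in\mathcal M_j$, then $f_{j,*}=f_0$ and $ICE_j=0$, so the statistic is itself the estimation error. The label selected in [1] is $\hat\jmath:=\arg\min_j\widehat{ICE}_j$.

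**Proposed methodology.** We also consider the *guarded QMLE*
$$
\tilde f_j\in\arg\max_{f\in\mathcal M_j}\Big\{\sum_{i=1}^n\log f(X_i)-L_n\min\big(n\|F-\bar F_0\|_\infty^2,\ \sqrt n\big)\Big\},\tag{2}
$$
with $\tilde f_j:=\hat f_j$ whenever the penalty is constant on $\mathcal M_j$. Let $\widetilde{ICE}_j$ be the statistic (1) computed from these fits. Nested models can tie, so for a tolerance $\lambda>0$ we select
$$
\tilde\jmath_\lambda:=\min\Big\{j:\ \widetilde{ICE}_j\le\min_k\widetilde{ICE}_k+\lambda/\sqrt n\Big\}.
$$
Its target $j_*$ is the smallest minimizer of $ICE_j$, which equals $j_0$ under (S2).

**Discussion.** The weight $L_n$ in (2) is the order of the largest log-likelihood gain that a correct model can draw from noise. The cap makes the penalty eventually constant on each misspecified model, so the targets in (1) are unchanged.

## 3. Assumptions and asymptotic results

The first three assumptions concern the models only. They involve neither identifiability nor a Fisher information.

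**Assumption (An).** Each $h_{j,k}(x,\theta)$ is positive, and is real-analytic in $\theta$ on an open neighborhood of $\Phi_{j,k}$ that does not depend on $x$. On this neighborhood, each $\theta$-derivative, including that of order zero, is continuous in $(x,\theta)$ and bounded by a function of the form $Ce^{-c|x|}$, $c>0$.

**Assumption (V).** Each $\mathcal M_j$ is a VC-subgraph class.

**Assumption (L).** There are a compact Euclidean set $\Omega$ and a positive function $\Psi$, real-analytic near $[0,1]\times\Omega$, with the following property. Let $T\ge1$ and $x\in\mathbb R$, and put $\varsigma=1$ if $x\ge0$ and $\varsigma=-1$ otherwise. For every component density $h$, the function $y\mapsto h(x+\varsigma y/T)$ on $[0,1]$ is either bounded by $e^{-T}$, or proportional to $\Psi(\cdot,\omega)$ for some $\omega\in\Omega$.

Appendix B verifies (An), (V) and (L) for all mixtures of Normal, Gumbel and centered Laplace components with compact parameter sets. The next assumption is used only in statements that involve the targets of misspecified models.

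**Assumption (W).** For each $j$ such that $f_0\notin\mathcal M_j$, the density $f_{j,*}$ exists and is unique, and $\|\hat F_j-F_{j,*}\|_\infty=O_P(n^{-1/2})$.

Conditions (A1–6) and (R) of [1] imply (W). We do not use the non-nesting condition (NN) or the resampling condition (G) of [1].

Unless they are called universal, the positive constants $c,C$ depend on the collection of models. They never depend on $n$ or $f_0$, and they may change from line to line.

The first theorem makes the metric property of ICE quantitative.

**Theorem 1.** *Under (An), for all $f,g\in\bigcup_j\mathcal M_j$,*
$$
c\|f-g\|_1\le\int|F-G|\,dG\le\|F-G\|_\infty\le\tfrac12\|f-g\|_1\le H(f,g).
$$

The second theorem concerns the unmodified procedure of [1].

**Theorem 2.** *Assume (An), (V) and (L).*

*i) For every $j$, every $f_0\in\mathcal M_j$ and every $z\ge0$,*
$$
P\Big(\widehat{ICE}_j+H(\hat f_j,f_0)>C\sqrt{(L_n+z)/n}\Big)\le Ce^{-z}.\tag{3}
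$$

*ii) Under (S1) or (S2), if (W) holds, then $|\widehat{ICE}_j-ICE_j|=O_P(\sqrt{L_n/n})$ for all $j$.*

*iii) Under (S2), let $\delta>0$ be the $L^1$ distance from $f_0$ to the union of the models that do not contain it. Then*
$$
P(f_0\notin\mathcal M_{\hat\jmath})\le C(\log n)\,e^{-cn\delta^2}.
$$

Section 4 shows that $L_n$ cannot in general be replaced in (3) by a sequence of smaller order. The guarded QMLE avoids this factor in the ICE statistic.

**Theorem 3.** *Assume (An), (V) and (L).*

*i) For every $j$, every $f_0\in\mathcal M_j$ and $0\le z\le n^{1/4}$,*
$$
P\big(\sqrt n\,\widetilde{ICE}_j>z\big)\le Ce^{-cz^2}.
$$
*Moreover $E\|\tilde f_j-f_0\|_1^2\le C/n$ and $EH^2(\tilde f_j,f_0)\le CL_n/n$.*

*ii) Under (S1) or (S2), if (W) holds, then*
$$
\sqrt n\,\big|\widetilde{ICE}_j-ICE_j\big|=O_P(1)\quad\text{for all }j,
$$
*and $P(\tilde\jmath_{\lambda_n}=j_*)\to1$ whenever $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$.*

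*iii) Under (S2), let $0<\lambda\le n^{1/4}$. If $f_0$ is at $L^1$ distance at least $C\lambda/\sqrt n$ from every $\mathcal M_k$ with $k<j_0$, then*
$$
P(\tilde\jmath_\lambda\ne j_0)\le Ce^{-c\lambda^2}.
$$

## 4. Application to Normal mixtures

Let $N[K]$ be the set of all mixtures of $K$ Normal densities with arbitrary weights, means in $[\underline m,\overline m]$ and standard deviations in $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. Put $R:=\max(\overline m-\underline m,\overline\sigma)/\underline\sigma$.

**Theorem 4.** *Let $\mathcal M_j=N[K]$, the other models being arbitrary.*

*i) Inequality (3) holds with a universal constant $C$ when $L_n$ is replaced by $K\log(KR\log n)$.*

*ii) If $\overline\sigma^2<2\underline\sigma^2$, then (3) holds with $L_n$ replaced by $1$.*

*iii) Suppose that $\overline\sigma^2\ge2\underline\sigma^2$, $\underline m<\overline m$ and $K\ge2$. There are densities $f_{0,n}\in N[K]$ such that, for any choice of the QMLE,*
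$$
P_{f_{0,n}}\Big(\min\big(\widehat{ICE}_j,\ \|\hat f_j-f_{0,n}\|_1\big)\ge c\sqrt{L_n/n}\Big)\to1 .\tag{4}
$$
*Moreover, with the infimum taken over all density estimators $f^\sharp$,*
$$
\liminf_{n\to\infty}\ \inf_{f^\sharp}\ \sup_{f_0\in N[K]}P_{f_0}\Big(H(f^\sharp,f_0)\ge c\sqrt{L_n/n}\Big)\ge\frac12 .\tag{5}
$$

In the setting of iii), it follows that
$$
\sup_{f_0\in N[K]}E\,\widehat{ICE}_j\asymp\sqrt{\frac{\log\log n}{n}} .
$$
The minimax Hellinger risk has the same order, and both the QMLE and the guarded QMLE attain it. In $L^1$ the QMLE is not minimax rate optimal, since the guarded QMLE has risk $O(n^{-1/2})$.

## 5. Summary and conclusions

Under (An), (V) and (L), the ICE method does not need non-nested models. On correct models, the worst-case rate of the original statistic is at most $\sqrt{\log\log n/n}$, and Theorem 4 identifies Normal models where this order is exact. The guarded QMLE recovers the rate $n^{-1/2}$, and it selects the first correct model at separations of that order.

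Three limitations remain. For misspecified models, (W) is assumed and not derived. The dependence of the constants on the model is explicit only in Theorem 4 i). Finally, as in [1], the results concern global maximizers and not the iterates of an EM algorithm.

## Appendix A

Put $\varepsilon_0:=\|\bar F_0-F_0\|_\infty$ and $\varepsilon_l:=\|\bar F_l-\hat F_l\|_\infty$ for $l\ge1$. The Dvoretzky–Kiefer–Wolfowitz inequality [20], applied conditionally on the data when $l\ge1$, gives
$$
P(\sqrt n\,\varepsilon_l>z)\le2e^{-2z^2}.\tag{6}
$$
The quoted results (B1)–(B4) are stated in Appendix B.

**Lemma 1.** *For any fitted densities $\hat f_1,\dots,\hat f_J$, in particular for the guarded ones,*
$$
\frac1{J+1}\Big(\int|\hat F_j-F_0|\,dF_0-3\varepsilon_0\Big)\le\widehat{ICE}_j\le\|\hat F_j-\bar F_0\|_\infty.\tag{7}
$$
*If the $f_{l,*}$ are defined, then also*
$$
|\widehat{ICE}_j-ICE_j|\le3\max_{l\ge1}\|\hat F_l-F_{l,*}\|_\infty+3\max_{l\ge0}\varepsilon_l .\tag{8}
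$$

*Proof.* The upper bound in (7) is immediate. For a continuous cdf $G$, the function $|G-F_0|$ is continuous and has total variation at most 2. Integration by parts gives, for any cdfs $A$ and $B$,
$$
\Big|\int|G-F_0|\,d(A-B)\Big|\le2\|A-B\|_\infty .
$$
For the lower bound in (7), keep only the term $l=0$ in (1). Then replace $\bar F_0$ by $F_0$, first in the integrand and then in the measure. For (8), replace the integrand by $|F_{j,*}-F_0|$, and then each $\bar F_l$ by $F_{l,*}$. □

The next lemma describes the normalized limits of an analytic family.

**Lemma 2.** *Let $I$ be an interval and $U\subset\mathbb R^p$ an open set. Let $S(x,\omega)$ be analytic in $\omega\in U$ for each $x\in I$, with all $\omega$-derivatives continuous in $(x,\omega)$. Suppose that $\omega_i\to\omega_\infty\in U$ and $S(\cdot,\omega_i)\not\equiv0$. Along a subsequence, there are numbers $\kappa_i\ne0$ with the following properties.*

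*a) $S(\cdot,\omega_i)/\kappa_i$ converges, uniformly on compact sets, to a nonzero function which is a finite linear combination of the $\partial_\omega^\beta S(\cdot,\omega_\infty)$.*

*b) For some $r$ and $M$ depending on the sequence, and all $i$ and $x$,*
$$
|S(x,\omega_i)/\kappa_i|\le M\max_{|\beta|\le r}\sup_{\omega\in U}|\partial^\beta_\omega S(x,\omega)| .
$$

*Proof.* We may take $U$ to be a ball centered at $\omega_\infty$. By (B1), the ideal generated by the germs at $\omega_\infty$ of the functions $S(x,\cdot)$, $x\in I$, is generated by finitely many of them, say those at $x_1,\dots,x_m$. Put $\Gamma:=\sum_kS(x_k,\cdot)^2$. This function is not identically zero. Otherwise every $S(x,\cdot)$ would vanish on $U$, by analytic continuation.

Let $\psi$ be the resolution of $\Gamma$ given by (B1). Since $\psi$ is proper and onto, a subsequence of $(\omega_i)$ lifts to a convergent sequence $(u^{(i)})$. Choose coordinates $u\in[-1,1]^q$, centered at its limit, in which $\Gamma\circ\psi=u^{2\alpha}e(u)$ with $e>0$. The exponents are even because $\Gamma\ge0$.

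Fix $x$ and put $S_x(u):=S(x,\psi(u))$. Membership in the ideal gives $|S_x(u)|\le M_x|u^\alpha|$ near $0$. Hence $\partial_{u_k}^bS_x=0$ on $\{u_k=0\}$ for all $b<\alpha_k$. This holds first near $0$, and then throughout the cube by analytic continuation. Taylor's formula in each variable yields
$$
S_x(u)=u^\alpha a(x,u),\qquad a(x,u)=\int_{[0,1]^q}(\partial^\alpha S_x)(t_1u_1,\dots,t_qu_q)\,\rho(dt),
$$
where $\rho$ is a finite measure depending only on $\alpha$.

The function $a$ is jointly continuous, and $\sum_ka(x_k,0)^2=e(0)>0$. Take $\kappa_i:=(u^{(i)})^\alpha$, which is nonzero because $S(\cdot,\omega_i)\not\equiv0$. The normalized functions are $a(\cdot,u^{(i)})$, and they converge to $a(\cdot,0)$. The chain rule gives the form of the limit in a) and the bound in b). □

*Proof of Theorem 1.* Only the first inequality is not standard. If it fails, there are $f_i\ne g_i$ such that
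$$
\int|F_i-G_i|\,dG_i\Big/\|f_i-g_i\|_1\to0 .
$$
We may assume that they belong to two fixed models and that their parameters converge. Then $g_i\to g$ in $L^1$, with $g>0$.

Apply Lemma 2 to the difference of the two mixtures, as a function of both parameters. By (An) and dominated convergence, $(f_i-g_i)/\kappa_i$ converges in $L^1$ to a continuous function $a\not\equiv0$. The ratio therefore tends to $\int|\int_{-\infty}^xa|\,g(x)\,dx/\|a\|_1>0$, a contradiction. □

For $D\ge2$, we say that a model satisfies $\mathrm{Env}(D)$ if the following holds. For each $\epsilon\ge1/(nD)$, there is a function $E_\epsilon$ with $\|E_\epsilon\|_2\le D\epsilon$ such that
$$
|\sqrt f-\sqrt g|\le E_\epsilon\quad\text{for all }f,g\text{ in the model with }H(f,g)\le\epsilon .
$$

**Lemma 3.** *a) Under (An) and (L), if $f,g\in\mathcal M_j$ and $H(f,g)\le\epsilon$, then*
$$
\|\sqrt f-\sqrt g\|_\infty\le C\epsilon\sqrt{\log(e+\epsilon^{-2})},\tag{9}
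$$
*and $\mathcal M_j$ satisfies $\mathrm{Env}(C\log n)$.*

*b) $N[K]$ has VC-subgraph index at most $4K$, and satisfies $\mathrm{Env}(CK^4R^2\log n)$ with $C$ universal.*

*c) If $\overline\sigma^2<2\underline\sigma^2$, then $N[K]$ satisfies $\mathrm{Env}(C)$.*

*Proof.* Put $T:=\log(e+\epsilon^{-2})$, so that $T\ge1$ and $e^{-T}\le\epsilon^2$.

a) All functions $S=\sum_{k\le2K_j}b_k\Psi(\cdot,\omega_k)$, with real $b_k$ and $\omega_k\in\Omega$, satisfy
$$
\sup_{[0,1]}|S|\le C\|S\|_{L^2[0,1]} .\tag{10}
$$
Indeed, by homogeneity we may assume $|b_k|\le1$, so the parameters range over a compact set. By Lemma 2 a), every sequence of nonzero such functions has a subsequence along which the ratio of the two norms converges to a finite limit.

Fix $x$, and let $I$ be the interval with endpoints $x$ and $x+\varsigma/T$. Remove from $f$ and $g$ the components that are bounded by $e^{-T}$ on $I$, and call the remaining sums $f^\circ$ and $g^\circ$. On $I$, both $\sqrt f-\sqrt{f^\circ}$ and $\sqrt g-\sqrt{g^\circ}$ lie in $[0,\epsilon]$. If no component remains, the bound (9) at $x$ follows.

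Otherwise, by (L) and the positivity of $\Psi$, the sum $f^\circ+g^\circ$ varies on $I$ by at most a constant factor. After rescaling, $f^\circ-g^\circ$ satisfies (10). For $s,t\ge0$ not both zero, $(\sqrt s-\sqrt t)^2$ lies between $(s-t)^2/(2(s+t))$ and $(s-t)^2/(s+t)$. Therefore
$$
(\sqrt{f^\circ}-\sqrt{g^\circ})^2(x)\le CT\int_I(\sqrt{f^\circ}-\sqrt{g^\circ})^2\le4CT\epsilon^2 ,
$$
which proves (9).

By (9) and (An), we can take $E_\epsilon^2(x)=C\min(\epsilon^2T,e^{-c|x|})$. Splitting the integral at $|x|=T/c$ gives $\|E_\epsilon\|_2\le CT\epsilon$. For $\epsilon\ge1/(nD)$ we have $T\le\log(e+n^2D^2)$. Thus $\mathrm{Env}(D)$ holds when $D$ is a large enough multiple of $\log n$.

b) Suppose that $4K$ points were shattered by the subgraphs. Their abscissae would be distinct, and the two alternating patterns would give $f,g\in N[K]$ such that $f-g$ changes sign at least $4K-1$ times. This contradicts (B4).

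After an affine change of variable, the means satisfy $|m|\le R$ and the standard deviations lie in $[1,R]$. Let $f\ne g$. Lowering all variances by $1/2$, we can write $f-g$ as the convolution of the $\mathcal N(0,1/2)$ density with a linear combination $Q$ of $2K$ Normal densities. By (B4), $Q$ changes sign at points $y_1,\dots,y_r$ with $r\le4K-2$. Fix $x$ and put
$$
B(t):=e^{t^2}(f-g)(x+t)=\pi^{-1/2}\int e^{2t(y-x)}e^{-(y-x)^2}Q(y)\,dy .
$$
For $t>0$, let $\xi(y):=e^{2t(y-x)}$, and define numbers $e_i\ge0$ by the polynomial identity
$$
(1-Z)^2\prod_{k=1}^r(\xi(y_k)-Z)=\sum_{i=0}^{r+2}(-1)^ie_iZ^i .
$$
At $Z=\xi(y)$, the product of this polynomial with $Q(y)$ does not change sign. Hence the sums $\sum_i(-1)^ie_iB((i-i_0)t)$, $i_0\in\mathbb Z$, are either all nonnegative or all nonpositive.

The sequence $(e_i)$, extended by zeros, is the convolution of $(1,2,1)$ with a nonnegative sequence. So $e_{i-1}+e_{i+1}\ge e_i$, and there is an index $i_0$ of each parity with $e_{i_0}\ge\frac12\max_ie_i$. These two indices bound $B(0)$ from both sides:
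$$
|B(0)|\le2\sum_{0<|i|\le4K}|B(it)| .
$$
Average this over $0<t<\tau/(4K)$, where $\tau:=1/(1+R+|x|)$. We obtain
$$
|f-g|(x)\le CK^2\tau^{-1}\int_{x-\tau}^{x+\tau}|f-g| .
$$
On this interval the logarithmic derivative of $f+g$ is bounded by $1/\tau$. By the Cauchy–Schwarz inequality, the last integral is at most $CH(f,g)\sqrt{\tau(f+g)(x)}$. Thus
$$
(\sqrt f-\sqrt g)^2(x)\le CK^4(R+|x|)H^2(f,g).
$$
Use this bound for $|x|\le R+R\sqrt{2T}$, and use $f,g\le e^{-(|x|-R)^2/(2R^2)}$ elsewhere. This gives $\|E_\epsilon\|_2^2\le CK^4R^2T\epsilon^2$. For $\epsilon\ge1/(nD)$ we have $T\le CD\log n$, and b) follows. All constants in this part are universal.

c) Fix $v$ with $\overline\sigma^2<v<2\underline\sigma^2$. On a small neighborhood of the parameter set, every parameter derivative of a mixture is $O(e^{-x^2/(2v)})$. Lemma 2 then gives
$$
|f-g|(x)\le C\|f-g\|_1e^{-x^2/(2v)},\qquad f,g\in N[K].
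$$
Indeed, along a sequence violating this for larger and larger $C$, the normalized differences would be uniformly $O(e^{-x^2/(2v)})$ while their $L^1$ norms had a positive limit, which is contradictory. We also have $f(x)\ge c\exp(-x^2/(2\underline\sigma^2)-C|x|)$. So $(\sqrt f-\sqrt g)^2\le(f-g)^2/f$ is at most $H^2(f,g)$ times a fixed integrable function. □

Write $\ell_n(f):=\sum_{i\le n}\log(f/f_0)(X_i)$.

**Lemma 4.** *Let $\mathcal F\ni f_0$ be a model of positive densities, with VC-subgraph index at most $V$, which satisfies $\mathrm{Env}(D)$. There are universal constants $c,C$ such that, if $CV\log D\le ns^2\le n/2$, then with probability at least $1-Ce^{-cns^2}$,*
$$
\sup_{f\in\mathcal F:\,H(f,f_0)\ge s}\ell_n(f)\le-cns^2\qquad\text{and}\qquad\sup_{f\in\mathcal F}\ell_n(f)\le2ns^2 .\tag{11}
$$

*Proof.* For $s\le t\le\sqrt2$, let $\mathcal F_t:=\{f\in\mathcal F:H(f,f_0)\le2t\}$. The functions $\sqrt{f/f_0}-1$, $f\in\mathcal F_t$, have VC-subgraph index at most $V$, because the transformation is increasing in $f(x)$ for each $x$. They have an envelope whose $L^2(f_0)$ norm is at most $2Dt$.

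Let $2/n\le u\le2t$ and $\epsilon:=u/(2D)$. By (B2), $\mathcal F_t$ is covered by $(CD^2t/u)^{2V}$ Hellinger balls of radius $\epsilon$ centered in $\mathcal F_t$. By $\mathrm{Env}(D)$, the members of the ball centered at $g$ lie between $(\sqrt g-E_\epsilon)_+^2$ and $(\sqrt g+E_\epsilon)^2$. This bracket has Hellinger size at most $u$. The bracketing entropy thus satisfies
$$
\mathcal H(u,\mathcal F_t)\le2V\log(CD^2t/u).
$$
Since $nt^2$ exceeds a large universal constant, this range of $u$ covers the integral in (B3). That integral is at most $Ct\sqrt{V\log D}$, so (B3) applies to $\mathcal F_t$ at radius $t$. A union bound over $t=2^ks$ gives the first inequality in (11).

It remains to bound $\ell_n$ on $\mathcal F_s$. Add to the sample space an atom, to which $f_0$ gives no mass. For $f\in\mathcal F_s$, let $f'$ equal $(1-s^2)f$ on $\mathbb R$ and give mass $s^2$ to the atom. This operation does not increase the bracketing entropy, and $H(f',f_0)\ge s$. By (B3), with probability at least $1-4e^{-cns^2}$, every such $f'$ has $\ell_n(f')\le0$. Then $\ell_n(f)\le-n\log(1-s^2)\le2ns^2$. □

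*Proof of Theorem 2.* i) By (V) and Lemma 3 a), Lemma 4 applies with $V\log D\le CL_n$. Take $ns^2=C(V\log D+z)$. Since $\ell_n(\hat f_j)\ge0$, we get $H(\hat f_j,f_0)\le2s$ with probability at least $1-Ce^{-z}$. When $s^2>1/2$ this is trivial, because $H\le\sqrt2$. By (7), $\widehat{ICE}_j\le H(\hat f_j,f_0)+\varepsilon_0$, and (6) concludes.

ii) Apply (8) and (6), using i) for the correct models and (W) for the others.

iii) If $f_0\notin\mathcal M_{\hat\jmath}$, then (7) and Theorem 1 give
$$
c\delta\le(J+1)\widehat{ICE}_{\hat\jmath}+3\varepsilon_0\le(J+1)\widehat{ICE}_{j_0}+3\varepsilon_0 .
$$
Apply (6), and (3) with $z=c'n\delta^2-L_n$ for a small $c'>0$. If this $z$ is negative, the claimed bound is trivial. □

*Proof of Theorem 3.* i) Comparing the criterion (2) at $\tilde f_j$ and at $f_0$ gives
$$
L_n\min\big(n\|\tilde F_j-\bar F_0\|_\infty^2,\sqrt n\big)\le\ell_n(\tilde f_j)+L_nn\varepsilon_0^2 .\tag{12}
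$$
Let $y\le\sqrt n$. If $n\|\tilde F_j-\bar F_0\|_\infty^2\ge y$, then $n\varepsilon_0^2\ge y/2$ or $\ell_n(\tilde f_j)\ge L_ny/2$. For $y$ above a constant, Lemma 4 applies with $ns^2=L_ny/5$. Together with (6), this yields
$$
P\big(n\|\tilde F_j-\bar F_0\|_\infty^2\ge y\big)\le Ce^{-cy},\qquad0\le y\le\sqrt n,
$$
where small values of $y$ are absorbed in $C$. The tail bound now follows from (7). Integration gives $E\|\tilde F_j-F_0\|_\infty^2\le C/n+Ce^{-c\sqrt n}$, and Theorem 1 gives the $L^1$ bound.

Next, (12) implies $\ell_n(\tilde f_j)\ge-L_nn\varepsilon_0^2$. The first inequality in (11), with $ns^2=L_ny$, and (6) give
$$
P\big(H^2(\tilde f_j,f_0)\ge L_ny/n\big)\le Ce^{-cy}\qquad\text{for }L_ny/n\le1/2 .
$$
Integrate this bound and use $H^2\le4\min(H^2,1/2)$.

ii) If $f_0\notin\mathcal M_l$, then $d_l:=\min_{f\in\mathcal M_l}\|F-F_0\|_\infty>0$ by compactness. The event $\{\varepsilon_0\le d_l-n^{-1/4}\}$ has probability tending to one. On it the penalty is constant on $\mathcal M_l$, so $\tilde f_l=\hat f_l$. Hence (W) and i) give $\|\tilde F_l-F_{l,*}\|_\infty=O_P(n^{-1/2})$ for every $l$, and (8) gives the rate.

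Consequently $\widetilde{ICE}_j-\min_k\widetilde{ICE}_k$ is $O_P(n^{-1/2})$ when $j$ minimizes $ICE_j$, and has a positive limit in probability otherwise. This proves the consistency of $\tilde\jmath_{\lambda_n}$.

iii) With probability at least $1-Ce^{-c\lambda^2}$, both $\widetilde{ICE}_{j_0}$ and $\varepsilon_0$ are at most $\lambda/\sqrt n$. If the constant in the separation condition is large enough, (7) and Theorem 1 then give $\widetilde{ICE}_k>2\lambda/\sqrt n$ for all $k<j_0$. On this event $\tilde\jmath_\lambda=j_0$. □

*Proof of Theorem 4.* Parts i) and ii) are proved as Theorem 2 i), using Lemma 3 b) and c).

For iii), an affine change of variable reduces the problem to $\underline\sigma=1$, $\overline\sigma^2\ge2$ and means in $[-b,b]$, with $b>0$. Let $\phi$ be the standard Normal density. Fix $-b\le m_1<\dots<m_{K-1}=0$ and put
$$
g:=\frac1{K-1}\sum_{k<K}\phi(\cdot-m_k),\qquad f_w:=(1-w)g+w\,\phi(\cdot-b).
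$$
Then $g\ge\phi/K$ on $\mathbb R$, and $g\le\phi$ on $[0,\infty)$. Let $\mathcal M'$ be the submodel of $N[K]$ with variances in $[1,3/2]$. We show that the QMLE leaves $\mathcal M'$, although every good approximation of $f_w$ lies in $\mathcal M'$. Throughout, $n$ is large.

*Step 1: good approximations lie in $\mathcal M'$.* We claim that, for some $c>0$ and all small $w>0$,
$$
\|f-f_w\|_1\ge cw\quad\text{for all }f\in N[K]\setminus\mathcal M'.\tag{13}
$$
Otherwise there are $w_i\to0$ and $f_i\in N[K]\setminus\mathcal M'$ such that $(f_i-g)/w_i\to\phi(\cdot-b)-g$ in $L^1$. We may assume that the parameters of $f_i$ converge. Let $\phi_1,\dots,\phi_K$ be the limiting component densities.

Apply Lemma 2 to the mixture minus $g$. The normalized differences converge in $L^1$, and their limit must be proportional to $\phi(\cdot-b)-g$. Parameter derivatives of a Normal density are polynomial multiples of it. Hence
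$$
\phi(\cdot-b)-g=\sum_{k\le K}q_k\phi_k
$$
for some polynomials $q_k$. Distinct Normal densities are linearly independent over the polynomials, as one sees by comparing their decay at $+\infty$. The left side involves $K$ distinct densities of variance 1, so these must be $\phi_1,\dots,\phi_K$. Thus $f_i\in\mathcal M'$ for large $i$, a contradiction.

*Step 2: many tail perturbations of $g$.* Let $N:=\lfloor(\log n)^{1/7}\rfloor$ and $T_i:=N^2(N+i)$ for $1\le i\le N$. Let $h_i$ be the Normal density with mean $b$ and variance $v_i:=2T_i/(T_i+1)\in[1,2)$. Completing the square gives
$$
h_i^2/\phi=A_i^2\gamma_i,\qquad A_i^2:=v_i^{-1}\sqrt{T_i}\,e^{b^2(T_i+1)/2},
$$
where $\gamma_i$ is the $\mathcal N(b(T_i+1),T_i)$ density. For $i\ne k$,
$$
\int\sqrt{\gamma_i\gamma_k}\le\exp\Big(-\frac{b^2(T_i-T_k)^2}{4(T_i+T_k)}\Big)\le e^{-b^2N/16}.\tag{14}
$$
Set $a:=1/(14K)$, $\eta_i:=A_i^{-1}\sqrt{aL_n/n}$ and $p_i:=(1-\eta_i)g+\eta_ih_i\in N[K]$.

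The interval $I_i:=\{x:|x-b(T_i+1)|\le\sqrt{T_i}\}$ lies in $[0,CN^3]$. On it, uniformly in $i$, we have $h_i/g\le e^{CN^6}=n^{o(1)}$ and $(h_i/g)^2\ge A_i^2\gamma_i\to\infty$. So $p_i\le2g$ and $p_i-g\ge\eta_ih_i/2$ on $I_i$. It follows that
$$
H^2(p_i,g)\ge\int_{I_i}\frac{\eta_i^2h_i^2}{24\,\phi}\ge\frac{c_0L_n}n,\qquad c_0:=\frac a{48}.\tag{15}
$$

Let $\Lambda_i:=\prod_{t\le n}(p_i/g)(X_t)$ and $\bar\Lambda:=N^{-1}\sum_i\Lambda_i$. Under $g$, the mean of $\bar\Lambda$ is 1, and
$$
E_g\Lambda_i\Lambda_k=\Big(1+\eta_i\eta_k\Big(\int\frac{h_ih_k}g-1\Big)\Big)^n\le\exp\Big(\frac{L_n}{14}\int\sqrt{\gamma_i\gamma_k}\Big).
$$
Since $N\ge e^{L_n/7}/2$, inequality (14) gives
$$
\mathrm{Var}_g\bar\Lambda\le3e^{-L_n/14}.\tag{16}
$$

This already proves (5). Indeed, let $\mathcal A$ be the event $H(f^\sharp,g)<\frac12\sqrt{c_0L_n/n}$. By (15), on $\mathcal A$ the estimator is at least that far from every $p_i$. By (16), $P_g(\mathcal A^c)+N^{-1}\sum_iP_{p_i}(\mathcal A)\ge1-o(1)$, uniformly in $f^\sharp$.

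*Step 3: under $g$, the QMLE leaves $\mathcal M'$.* By (15), $E_g\Lambda_i^{1/2}\le e^{-c_0L_n/2}$. On the event $\{\max_i\Lambda_i\le e^{c_0L_n/2}\}$, we have $\bar\Lambda\le e^{c_0L_n/4}N^{-1}\sum_i\Lambda_i^{1/2}$. The Markov and Chebyshev inequalities give
$$
P_g\Big(\max_i\log\Lambda_i\le c_0L_n/2\Big)\le P_g(\bar\Lambda<1/2)+2e^{-c_0L_n/4}\le Ce^{-cL_n}.
$$
On the other hand, $\mathcal M'$ contains $g$ and satisfies $\mathrm{Env}(C)$ by Lemma 3 c). Lemma 4, with true density $g$ and $ns^2=c_0L_n/4$, shows that $\sup_{\mathcal M'}\ell_n\le c_0L_n/2$ with probability at least $1-Ce^{-cL_n}$. Outside these two exceptional events, some $p_i$ has a larger likelihood than every member of $\mathcal M'$. Hence, for some $c_*>0$,
$$
P_g(\hat f_j\in\mathcal M')\le Ce^{-c_*L_n}.
$$

*Step 4: change of measure.* We have $\int f_w^2/g\le1+Ke^{b^2}w^2$. Define $w_n>0$ by $Ke^{b^2}nw_n^2=c_*L_n/2$, and let $f_{0,n}:=f_{w_n}$. By the Cauchy–Schwarz inequality,
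$$
P_{f_{0,n}}(\hat f_j\in\mathcal M')^2\le e^{c_*L_n/2}\,P_g(\hat f_j\in\mathcal M')\to0 .
$$
By (13), $\|\hat f_j-f_{0,n}\|_1\ge c\sqrt{L_n/n}$ with probability tending to one. Theorem 1 applied to $N[K]$, together with (7) and (6), transfers this bound to $\widehat{ICE}_j$. This proves (4). □

## Appendix B: Supplementary materials

### B.1. Results quoted in the proofs

**(B1)** The ring of germs of real-analytic functions at a point is Noetherian. Let $\Gamma\not\equiv0$ be analytic on a connected analytic manifold $U$. Then there is a proper surjective analytic map $\psi$ from an analytic manifold onto $U$ such that, in suitable coordinates centered at any point, $\Gamma\circ\psi$ is a monomial times a nonvanishing analytic function. See Bierstone and Milman [21], Corollary 4.9.

**(B2)** Consider a class with VC-subgraph index at most $V$ and envelope $E$, a probability measure $Q$, and $0<\eta<1$. The class is covered by $(C/\eta)^{2V}$ balls of $L^2(Q)$ with radius $\eta\|E\|_{L^2(Q)}$ and centers in the class, where $C$ is universal. See van der Vaart and Wellner [22], Theorem 2.6.7.

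**(B3)** For a class $\mathcal G$ of densities, let $\mathcal H(u,\mathcal G)$ be the logarithm of the least number of brackets $[g^L,g^U]$, with $\|\sqrt{g^U}-\sqrt{g^L}\|_2\le u$, that cover $\mathcal G$. There are universal constants $c_1,c_2,c_4>0$ and $c_3\ge1$ such that
$$
\int_{t^2/2^8}^{\sqrt2\,t}\mathcal H^{1/2}(u/c_3,\mathcal G)\,du\le c_4\sqrt n\,t^2
$$
implies
$$
P\Big(\sup_{f\in\mathcal G:\,H(f,f_0)\ge t}\ell_n(f)\ge-c_1nt^2\Big)\le4e^{-c_2nt^2}.
$$
See Wong and Shen [23], Theorem 1.

**(B4)** A linear combination of $m$ univariate Normal densities changes sign at most $2m-2$ times. Kalai, Moitra and Valiant [24] prove this bound for the number of zeros when the variances are distinct. The general case follows because sign changes persist under small perturbations of the variances.

### B.2. Assumptions checking

We consider Normal, Gumbel and centered Laplace components, with bounded locations and with scales in a compact subset of $(0,\infty)$.

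**Assumption (An).** Positivity, analyticity and continuity are clear. A parameter derivative of a Normal or Laplace density is that density times a polynomial in $x$ or $|x|$. For the Gumbel density $\beta^{-1}ue^{-u}$, where $u=e^{-(x-\mu)/\beta}$, the factor is a polynomial in $x$ and $u$. The exponential bounds follow.

**Assumption (V).** The set of $(x,t,\pi,\theta)$ such that $t<\sum_k\pi_kh_{j,k}(x,\theta_k)$ is definable in the real exponential field, which is o-minimal by Wilkie [25]. Definable families in an o-minimal structure are VC classes, see van den Dries [26], Chapter 5.

**Assumption (L).** Take
$$
\Psi(y,\omega):=\exp\Big(\omega_1y+\omega_2y^2+\omega_3\int_0^ye^{-\omega_4t}\,dt\Big),
$$
and let $\Omega$ be a large cube in $\mathbb R^4$. Suppose that $h$ exceeds $e^{-T}$ somewhere between $x$ and $x+\varsigma/T$, and put $r(y):=h(x+\varsigma y/T)/h(x)$.

For a Normal component, this forces $|x-m|\le C\sqrt T$, and
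$$
r(y)=\exp\Big(-\frac{\varsigma(x-m)}{T\sigma^2}\,y-\frac{y^2}{2T^2\sigma^2}\Big).
$$
For a Gumbel component, the inequality $ue^{-u}\le e^{-u/2}$ forces $u\le CT$ somewhere on the interval, and therefore at $x$. With $s:=\varsigma/(T\beta)$ and $u$ evaluated at $x$,
$$
r(y)=\exp\Big(-sy+us\int_0^ye^{-st}\,dt\Big).
$$
For a centered Laplace component with rate $\lambda$, we have $r(y)=e^{-\lambda y/T}$. In all three cases $r=\Psi(\cdot,\omega)$, with $\omega$ bounded uniformly in $x$ and $T$.

## References

[1] Vandekerkhove, P., Padbidri, J. M. and McDowell, D. L. (2014). Integrated Cumulative Error (ICE) distance for non-nested mixture model selection: Application to extreme values in metal fatigue problems. *Electron. J. Stat.*, **8**, 3141–3175.

[2] White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, **50**, 1–25.

[3] Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, **44**, 2726–2755.

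[4] Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. arXiv:2202.08786.

[5] Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, **366**, 1047–1072.

[6] Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

[7] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, **46**, 2844–2870.

[8] Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, **51**, 62–95.

[9] Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[10] *Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances.* Preprint, arXiv:2612.49006.

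[11] Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, Vol. II, 807–810.

[12] Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference*, **123**, 61–81.

[13] Chen, J. and Li, P. (2009). Hypothesis test for normal mixture models: The EM approach. *Ann. Statist.*, **37**, 2523–2542.

[14] Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, **34**, 1143–1216.

[15] Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. *Ann. Inst. Fourier*, **47**, 825–858.

[16] Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, **316**, 39–60.

[17] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

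[18] Belkin, M. and Sinha, K. (2015). Polynomial learning of distribution families. *SIAM J. Comput.*, **44**, 889–911.

[19] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[20] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, **18**, 1269–1283.

[21] Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, **67**, 5–42.

[22] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[23] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339–362.

[24] Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Symposium on Theory of Computing*, 553–562.

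[25] Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9**, 1051–1094.

[26] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
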